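\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}

\title{Wave propagation, caustics, and the exact cost of sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many point values are needed to recover a fixed-time snapshot of a wave. Let the Cauchy data range over the unit ball of $B^s_p\times B^{s-1}_p$ on a closed Riemannian manifold of dimension $d\ge2$, with $1<p<2$, and put $\delta=1/p-1/2$. At time zero the best $L^2$ error from $m$ samples has order $m^{-(s-d\delta)/d}$. We prove that propagation changes this order to
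$$
m^{-(s-\delta)/d},
$$
with no logarithmic factor. For the purposes of sampling, the wave group therefore gains exactly the $(d-1)\delta$ derivatives that it is known to lose on $L^p$.

For large $s$ this holds for every smooth metric outside a set of times of Hausdorff dimension zero, and for every analytic metric unless the geodesic flow has period $2t$. Caustics do not affect the rate. Without conjugate points it holds down to the critical smoothness for point evaluation. The rate is attained stably by a convex program, and by no linear method. We also find the exact rate for random samples and, on the torus, the exact dependence of the sampling budget on time.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to decide whether wave propagation lowers the number of samples needed to reconstruct a field, and by how much. The question comes from A.~Iosevich, J.~Iosevich, Palsson and Yavicoli \cite{IIPY}. Building on \cite{IPY}, they showed that heat and wave snapshots obey better Fourier ratio bounds than their initial data, and deduced smaller sufficient sample sizes. Their mechanism is smoothing, and their comparison is between two upper bounds.

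We compare the optimal errors themselves. This reveals a second mechanism, which is present even though the wave group does not smooth in $L^2$. Propagation spreads concentrated features over wavefronts, where point sensors can find them. We compute the resulting gain exactly and show that, apart from exceptional times, it does not depend on the geometry.

\subsection{Wave equation motivation}

The following heuristic explains the exponent. Any $m\asymp N^d$ sensors leave an empty ball of radius about $1/N$. A bump hidden in that ball has $L^2$ norm $N^{-d\delta}$ times its $L^p$ norm, and this determines the rate at time zero.

After time $t$ the bump occupies a shell of thickness $1/N$, which contains about $N^{d-1}$ sensors. A wave that is hidden at time $t$ has to travel the other way, starting on a shell and focusing in the empty ball. Its $L^2$ norm is only $N^{-\delta}$ times the $L^p$ norm of its data. Our main theorem says that, for well-placed sensors, no superposition of waves hides better than this one.

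There are two difficulties. The dispersive estimate fails at caustics. Also, the usual restricted isometry arguments lose powers of $\log N$, and for independent random sensors a loss of this kind really occurs.

\subsection{Earlier work}

The rate at time zero is classical \cite{NT}, and its counterpart for random points is in \cite{KS}; see \cite{KU} for a survey. Nonlinear recovery is known to beat linear recovery for Fourier-analytic Barron classes and for classes of mixed smoothness \cite{Voi,JUV}. The sampling theorem for classes of bounded Fourier ratio was recently sharpened in \cite{BIK}.

Compressed sensing has been applied to waves and to related transforms with other measurements: eigenfunction coefficients \cite{DP}, boundary time traces \cite{Fel} and Radon projections \cite{AFST}. Stefanov \cite{Ste} observed that caustics do not change the Nyquist conditions for linear sampling of boundary data. The exponent $(d-1)\delta$ is the sharp fixed-time $L^p$ loss of Peral, Miyachi and Seeger--Sogge--Stein \cite{SSS}. We know of no earlier determination of the nonlinear sampling rate of wave snapshots for $p<2$.

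Three borrowed ideas enter the proof. One is the control of interpolation error by shattering with a margin \cite{AB}. Another is the disambiguation lemma of Alon, Hanneke, Holzman and Moran \cite{AHHM}. The third is transversality of a family of hypersurfaces, in the spirit of \cite{PS}.

\subsection{Outlook}

Our lower bound uses both Cauchy data. For the subclass with zero initial displacement, which is the wave model of \cite{IIPY}, all our upper bounds apply, but we do not claim that they are sharp. When caustics are present we do not determine the least admissible $s$. Our sensor arrays are obtained probabilistically, and explicit ones would be of interest.

\subsection{Organization and main results}

Section 2 interprets the results as an imaging problem, and Section 3 fixes notation. Section 4 gives the optimal rate (Theorem \ref{thm:main}), the times at which it holds (Proposition \ref{prop:times}), its dependence on time (Theorem \ref{thm:time}) and the rate for random sensors (Theorem \ref{thm:random}). Section 5 describes the decoder. The proofs are in Section 6. Their core is Proposition \ref{prop:core}, a sampling inequality without logarithms for integral operators whose rows are almost disjoint.

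\section{Imaging viewpoint: propagation is not a filter}

It is asked in \cite{IIPY} whether an artificial smoothing filter would serve as well as physical propagation. Write $P=\sqrt{-\Delta}$. The filter $(1-\Delta)^{-1/2}$ and the propagator $P^{-1}\sin(tP)$ both have order $-1$. The filter maps $B^{s-1}_p$ onto $B^s_p$, so its outputs cannot be recovered faster than $m^{-(s-d\delta)/d}$. By Theorem \ref{thm:main}, the outputs of the propagator can be recovered at the rate $m^{-(s-\delta)/d}$. Propagation is thus better than the filter by a power of $m$.

The gain lies in the phases. The fields $f$ and $e^{itP}f$ have Fourier coefficients of the same size, so no estimate that depends only on those sizes can detect it. It appears for $p<2$, the range that models localized sources. For $p\ge2$, point samples at time zero already achieve the order $m^{-s/d}$ of arbitrary linear measurements.

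\section{Notation and sampling numbers}

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$. Unless stated otherwise,
$$
1<p<2,\qquad \delta=\frac1p-\frac12,\qquad \frac1{p'}=1-\frac1p .
$$
Fix an even $\beta_1\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$. Put $\beta_\lambda(r)=\beta_1(r/\lambda)-\beta_1(2r/\lambda)$ for $\lambda=2,4,\dots$, and
$$
\|f\|_{B^s_p}=\sup_{\lambda=1,2,4,\dots}\lambda^s\|\beta_\lambda(P)f\|_p .
$$
For real Cauchy data $F=(f_0,f_1)$ let
$$
U_tF=\cos(tP)f_0+\frac{\sin(tP)}{P}f_1,\qquad \|F\|=\|f_0\|_{B^s_p}+\|f_1\|_{B^{s-1}_p}.
$$
For a finite set $X\subset M$ write $\|u\|_{L^2(X)}^2=(\#X)^{-1}\sum_{x\in X}|u(x)|^2$.

\begin{definition}[Sampling numbers]
With the first infimum taken over all maps $\Phi:\R^X\to L^2(M)$, set
$$
e(X,t)=\inf_\Phi\sup_{\|F\|\le1}\|U_tF-\Phi(U_tF|_X)\|_2,\qquad e_m(t)=\inf_{\#X\le m}e(X,t).
$$
\end{definition}

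Let $\cJ_t(x,\theta)$ be the Jacobian determinant of $\exp_x$ at $t\theta$, for $(x,\theta)$ in the unit sphere bundle $SM$, computed in parallel frames. It vanishes exactly when $\exp_x(t\theta)$ is conjugate to $x$ along that geodesic. Each sphere $S_xM$ carries its normalized measure $d\theta$.

\begin{definition}[Non-focusing times]
A time $t>0$ is \emph{non-focusing} if, for some $\gamma\in(0,1]$, the function
$$
x\mapsto\int_{S_xM}|\cJ_t(x,\theta)|^{-\gamma}\,d\theta
$$
is integrable on $M$. It is \emph{uniformly non-focusing} if this function is bounded.
\end{definition}

We write $\langle r\rangle=(1+|r|^2)^{1/2}$. The constants $C,c>0$ may change from line to line. They never depend on $m$, on the data, or on a frequency or scale parameter.

\section{Main theorems}

\subsection{The baseline}

For $s>d/p$ one has $e_m(0)\asymp m^{-(s-d\delta)/d}$; this is \cite{NT}, applied in charts. Linear methods never improve on it.

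\begin{proposition}[No linear gain]\label{prop:linear}
For every $t$, every linear method that uses $m$ linear measurements of $U_tF$ has worst-case $L^2$ error at least $c\,m^{-(s-d\delta)/d}$ over $\|F\|\le1$.
\end{proposition}

\subsection{The optimal rate for wave snapshots}

\begin{theorem}[Sampling numbers of wave snapshots]\label{thm:main}
Let $t$ be non-focusing with exponent $\gamma$. There is $s_0=s_0(d,\gamma)$ such that, for $1<p<2$ and $s>s_0$,
$$
e_m(t)\asymp m^{-(s-\delta)/d}.
$$
Moreover, for each $m$ there is a set $X$ of $m$ points such that, for all $F$,
\begin{equation}\label{eq:stable}
\|U_tF\|_2\le C\|U_tF\|_{L^2(X)}+Cm^{-(s-\delta)/d}\|F\| .
\end{equation}
If $\cJ_t$ has no zeros, both conclusions hold for every $s>d/2+\delta$.
\end{theorem}

The threshold $d/2+\delta$ cannot be lowered: for smaller $s$ the snapshots in Section \ref{sec:lower} are unbounded. The next proposition shows that the hypothesis on $t$ is almost always satisfied.

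\begin{proposition}[Which times are non-focusing]\label{prop:times}
\ 
\begin{enumerate}
\item[(a)] For every smooth metric, all $t>0$ outside a set of Hausdorff dimension zero are non-focusing. For almost every $t$ one can take $\gamma=1/d$.
\item[(b)] For a real-analytic metric, $t$ is non-focusing unless the time-$2t$ geodesic flow is the identity. It is uniformly non-focusing unless there is a point $x$ such that all unit-speed geodesics from $x$ return to $x$ at time $2t$.
\item[(c)] If $M$ has no conjugate points, then $\cJ_t$ has no zeros for any $t>0$. This covers flat tori and all manifolds of nonpositive curvature.
\end{enumerate}
\end{proposition}

\begin{remark}
Some times must be excluded. On the round sphere, $e^{i\pi P}$ is the antipodal map composed with an invertible pseudodifferential operator of order zero. Hence $e_m(\pi)\asymp e_m(0)$.
\end{remark}

For the half-wave group one recovers the initial state itself, and the endpoint $p=1$ is included.

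\begin{corollary}[The endpoint $p=1$]\label{cor:one}
Let $t$ be non-focusing and $s>s_0$, or let $\cJ_t$ have no zeros and $s>(d+1)/2$. For each $m$ there is a set $X$ of $m$ points such that every complex-valued $f\in B^s_1$ satisfies
$$
\|f\|_2\le C\|e^{itP}f\|_{L^2(X)}+Cm^{-(s-1/2)/d}\|f\|_{B^s_1}.
$$
\end{corollary}

\subsection{Time-dependent sampling budgets}

The gain begins once the wave has traveled one sensor spacing.

\begin{theorem}[Dependence on time]\label{thm:time}
Let $M=\T^d$ and $s>d/p$. Uniformly in $m\ge1$ and $0\le t\le1$,
$$
e_m(t)\asymp m^{-(s-d\delta)/d}\,\bigl(1+t\,m^{1/d}\bigr)^{-(d-1)\delta}.
$$
\end{theorem}

Consequently, the number of sensors that is necessary and sufficient for a small error $\eps$ at time $t$ is comparable to
$$
\min\Bigl\{\eps^{-d/(s-d\delta)},\ \bigl(t^{(d-1)\delta}\eps\bigr)^{-d/(s-\delta)}\Bigr\}.
$$
For example, if $d=3$, $p=6/5$ and $s=3$, it falls from $\eps^{-3/2}$ at time zero to $\eps^{-9/8}$ at any fixed positive time.

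\subsection{Recovery from random spatial samples}

\begin{theorem}[Random sensors]\label{thm:random}
Let $t$ be uniformly non-focusing and let $s$ be as in Theorem \ref{thm:main}. Let $X$ consist of $m$ independent uniformly distributed points of $M$. With probability tending to $1$ as $m\to\infty$,
$$
e(X,t)\asymp\Bigl(\frac{\log m}{m}\Bigr)^{(s-\delta)/d},
$$
and \eqref{eq:stable} holds for all $F$ with $m/\log m$ in place of $m$.
\end{theorem}

\begin{remark}
A regular grid is worse by a power of $m$ when $d\ge3$. On $\T^d$ take $f=\sin(2\pi nx_1)h(x_2,\dots,x_d)$, where $h$ is a bump of radius $1/n$. Both $\cos(tP)f$ and $\sin(tP)f$ vanish on the grid of mesh $1/n$, which has $m=n^d$ points. The error of this grid is therefore at least $c\,m^{-(s-(d-1)\delta)/d}$.
\end{remark}

\section{Reconstruction algorithm}\label{sec:alg}

Suppose that the observations $y\in\R^X$ satisfy $\|y-U_tF\|_{L^2(X)}\le\eta$. Let $F^*$ solve the convex program
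$$
\min_{F'}\|F'\|\qquad\text{subject to}\qquad\|y-U_tF'\|_{L^2(X)}\le\eta,
$$
up to a factor $2$ in the objective. Then $\|F^*-F\|\le3\|F\|$, and \eqref{eq:stable} applied to $F^*-F$ gives
$$
\|U_tF^*-U_tF\|_2\le C\eta+Cm^{-(s-\delta)/d}\|F\|.
$$
Taking $\eta=0$, we see that every upper bound for sampling numbers in Section 4 follows from an inequality of the form \eqref{eq:stable}.

\section{Proofs}

We use three standard facts about the wave group.

\smallskip
\noindent\textbf{(F1)} \cite{BGT,Sog}. If $\phi\in C_c^\infty(\R)$ is even and $\lambda\ge1$, then the kernel of $\phi(P/\lambda)$ has $x$-derivatives of order $\nu$ bounded by $C_n\lambda^{d+\nu}\langle\lambda\operatorname{dist}(x,y)\rangle^{-n}$ for every $n$. In particular these operators are uniformly bounded on $L^p$.

\smallskip
\noindent\textbf{(F2)} \cite{SSS}. The operators $e^{\pm itP}(1+P)^{-(d-1)\delta}$ are bounded on $L^p$.

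\smallskip
\noindent\textbf{(F3)} (\cite[\S25.3, \S29.1]{Hor}, \cite[\S6.2]{Sog}). Let $\tilde\beta\in C_c^\infty((0,\infty))$ and let $x$ range over a compact part of a chart. Up to an error that is $O(\lambda^{-n})$ in $C^n$ for every $n$, the kernel of $e^{\pm itP}\tilde\beta(P/\lambda)$ is a finite sum of integrals
$$
\int e^{i(S(x,\eta)-y\cdot\eta)}\mathfrak a(x,y,\eta)\,d\eta,
$$
each in suitable local coordinates $y$. The phase $S$ is independent of $\lambda$ and homogeneous of degree one in $\eta$, with $\det\partial_x\partial_\eta S\ne0$. The geodesic flow at time $t$ or $-t$ carries $(x,\nabla_xS)$ to $(\nabla_\eta S,\eta)$. The amplitudes are bounded in $S^0$ and supported where $|\eta|\asymp\lambda$, in a narrow cone.

\subsection{Non-focusing times}

\begin{proof}[Proof of Proposition \ref{prop:times}]
Part (c) is the definition of a conjugate point.

(a) Fix a compact interval $I\subset(0,\infty)$. Along a geodesic, $t\mapsto\cJ_t$ vanishes at a conjugate point to order equal to its multiplicity, which is at most $d-1$. By compactness, $\max_{\nu\le d-1}|\partial_t^\nu\cJ_t|\ge c$ on $I\times SM$. The one-dimensional sublevel estimate then covers $\{t\in I:|\cJ_t(x,\theta)|\le\kappa\}$ by $O(1)$ intervals of length $O(\kappa^{1/(d-1)})$, uniformly in $(x,\theta)$.

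Let $\mu$ be a measure on $I$ that gives each interval of length $r$ mass $O(r^\alpha)$. For $\gamma<\alpha/(d-1)$ we get $\int|\cJ_t(x,\theta)|^{-\gamma}d\mu(t)\le C$. By Fubini, $\mu$-almost every $t$ is non-focusing. The exceptional set is Borel, so Frostman's lemma shows that it has dimension zero. Taking Lebesgue measure for $\mu$ gives the second assertion.

(b) An analytic function that is not identically zero on a compact connected manifold vanishes to bounded order, so a small negative power of it is integrable. By compactness this holds uniformly on the fibers $S_xM$ if $\cJ_t(x,\cdot)\not\equiv0$ for every $x$.

Suppose that $\cJ_t(x,\cdot)\equiv0$. We use an argument familiar from \cite{Bes}. Let $\Sigma\subset SM$ be the image of $S_xM$ under the time-$t$ flow; it is a closed analytic submanifold of dimension $d-1$. An open piece $\Sigma_0$ of it projects onto a submanifold $Z\subset M$ of codimension at least $2$. By the Gauss lemma $\Sigma_0$ lies in the unit normal bundle of $Z$, and it is open there because the dimensions agree. The normal spheres of $Z$ are connected and analytic, so each one that meets $\Sigma_0$ lies in $\Sigma$. Thus $-v\in\Sigma$ for $v\in\Sigma_0$, which means that these geodesics return to $x$ at time $2t$. By analyticity all geodesics from $x$ do so.

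If this happens for every $x$, the time-$2t$ flow preserves each fiber of $SM$. It also preserves the contact form, so it is the identity.
\end{proof}

\subsection{Almost disjoint kernels}

Fix $b\in(0,1]$. In this subsection and the next, $\Omega\subset\R^d$ is a finite union of half-open unit lattice cubes, and constants do not depend on $\Omega$. Write $f\wedge g=\min(|f|,|g|)$.

\begin{definition}
Let $1<p\le2$ and $\ell\ge1$. A family $K_x\in L^{p'}(Y)$, $x\in\Omega$, on a $\sigma$-finite measure space $Y$ is \emph{$(p,\ell)$-admissible} if
$$
\|K_x\|_{p'}\le1,\qquad\|K_x-K_{x'}\|_{p'}\le\ell|x-x'|^b,\qquad\|K_x\wedge K_{x'}\|_{p'}\le\ell|x-x'|^{-b}.
$$
We write $KG(x)=\operatorname{Re}\int_YK_xG$.
\end{definition}

Admissible kernels can be combined. Let $K^{(l)}$ be $(p,\ell_l)$-admissible, and let $\eps_l>0$ satisfy $\sum\eps_l\le1$. On the disjoint union of the underlying spaces, $K=\bigoplus\eps_lK^{(l)}$ is $(p,\ell)$-admissible whenever $\ell\ge\max(1,\sum\eps_l\ell_l)$, and
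\begin{equation}\label{eq:sum}
\sum_lK^{(l)}G_l=KG\qquad\text{with}\qquad\|G\|_p\le\sum_l\eps_l^{-1}\|G_l\|_p .
\end{equation}

\begin{lemma}[Averages of rows]\label{lem:avg}
Let $K$ be $(p,\ell)$-admissible, and let $\alpha\in\{1,2\}$ with $\alpha<p'$. If $x_1,\dots,x_n$ lie in distinct cubes of a grid of mesh $\rho\le1$, then
$$
\Bigl\|\frac1n\sum_i|K_{x_i}|^\alpha\Bigr\|_{p'/\alpha}\le C\bigl(\ell\rho^{-b}n^{-b/(2d)}\bigr)^{c}.
$$
\end{lemma}

\begin{proof}
Put $r=p'/\alpha>1$ and $h_i=|K_{x_i}|^\alpha$. At most $C\sqrt n$ of the points lie within distance $\rho n^{1/(2d)}$ of a given one. Hence
$$
n^{-2}\sum_{i,i'}\|h_i\wedge h_{i'}\|_r\le\eps:=\min\bigl(1,C\ell\rho^{-b}n^{-b/(2d)}\bigr).
$$
Choose $L$ indices independently and uniformly at random. The sum of the corresponding $h_i$ is at most their maximum plus the sum of their pairwise minima. The maximum has $L^r$ norm at most $L^{1/r}$. Taking expectations gives $\|n^{-1}\sum h_i\|_r\le L^{1/r-1}+L\eps$. Now take $L=\lceil\eps^{-1/2}\rceil$.
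\end{proof}

The next lemma distributes a source among large cubes without duplicating its mass.

\begin{lemma}[Localization]\label{lem:loc}
Let $K$ be $(p,\ell)$-admissible, let $0<\eps<1$, and let $R\ge C(\ell/\eps)^C$. Tile $\R^d$ by cubes $Q$ of side $R$. For every $G\in L^p(Y)$ there are functions $G_Q$ such that
$$
\sum_Q\|G_Q\|_p^p\le3^d\|G\|_p^p,\qquad\|G_Q\|_p\le\|G\|_p,\qquad|KG-KG_Q|\le\eps\|G\|_p\ \text{ on }Q\cap\Omega .
$$
\end{lemma}

\begin{proof}
Assume $\|G\|_p=1$ and let $\Omega^*=\{x\in\Omega:\int|K_xG|>\eps\}$. We take $G_Q=G1_{Y_Q}$ for suitable sets $Y_Q$, so only points of $\Omega^*$ need attention.

Choose $\rho$ with $\ell(\sqrt d\rho)^b=\eps/2$. Let $Z$ contain one point of $\Omega^*$ from each cube of a $\rho$-grid that meets $\Omega^*$. By H\"older's inequality, the average of $|K_z|$ over $z\in Z$ has $L^{p'}$ norm at least $\eps$. Lemma \ref{lem:avg} with $\alpha=1$ gives $\#Z\le C(\ell/\eps)^C$.

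For $y\in Y$ let $z(y)\in Z$ maximize $|K_z(y)|$, and put $Y_Q=\{y:z(y)\in3Q\}$. These sets overlap at most $3^d$ times. Let $x\in\Omega^*\cap Q$, and let $z\in Z$ lie in the same $\rho$-cube. Outside $Y_Q$ we have $|K_z|\le\sum_{z'\in Z\setminus3Q}K_z\wedge K_{z'}$, and each such $z'$ is at distance at least $R/2$ from $z$. Therefore
$$
\|K_x1_{Y\setminus Y_Q}\|_{p'}\le\eps/2+\#Z\cdot\ell(R/2)^{-b}\le\eps. \qedhere
$$
\end{proof}

A class of real functions \emph{shatters} a finite set if, for each subset, some function in the class is at least $4$ on the subset and at most $3$ on the rest of the set.

\begin{lemma}[A power saving]\label{lem:shatter}
Let $p<2$. There is $q=q(d,p,b)\in[p,2)$ with the following property. If $K$ is $(p,1)$-admissible and $\|H_x\|_2\le1$ for all $x$, then the class
$$
\cV(a_1,a_2)=\{KG+Hg:\ \|G\|_p\le a_1,\ \|g\|_2\le a_2\}
$$
shatters no set with more than $C(a_1^q+a_2^2)$ points.
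\end{lemma}

\begin{proof}
Let $n$ points be shattered and put $\rho=n^{-1/(4d)}$. Form as many disjoint pairs $(x_i,x_i')$ as possible, with both members of a pair in one cube of a $\rho$-grid. Let $\xi_i$ be independent random signs.

Suppose that there are at least $n/4$ pairs. For every choice of signs, some $v$ in the class has $\xi_i(v(x_i)-v(x_i'))\ge1$ for all $i$. Khintchine's inequality gives
$$
\frac n4\le a_1\mathbb E\Bigl\|\sum\xi_i(K_{x_i}-K_{x_i'})\Bigr\|_{p'}+2a_2\sqrt n\le Ca_1\rho^b\sqrt n+2a_2\sqrt n .
$$

Otherwise at least $n/2$ points $x_i$ are unpaired, and these lie in distinct cubes. For every choice of signs, some $v$ has $\xi_i(v(x_i)-7/2)\ge1/2$ for all of them. Khintchine's inequality and Lemma \ref{lem:avg} with $\alpha=2$ give
$$
\frac n4\le Ca_1\Bigl\|\sum|K_{x_i}|^2\Bigr\|_{p'/2}^{1/2}+a_2\sqrt n\le Ca_1n^{1/2-c}+a_2\sqrt n .
$$
In both cases $n\le Ca_1n^{1/2-c}+Ca_2\sqrt n$. Decrease $c$ so that $c\le\delta$, and put $1/q=1/2+c$.
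\end{proof}

The following lemma is from \cite{AHHM}. We include its short proof.

\begin{lemma}[Disambiguation]\label{lem:dis}
Suppose that a class $\cV$ of functions on an $n$-point set shatters no subset with more than $D$ points. There is a family of at most $\exp(CD\log^2(n+1))$ sets such that every $v\in\cV$ satisfies $\{v\ge4\}\subset T\subset\{v>3\}$ for some $T$ in the family.
\end{lemma}

\begin{proof}
Let $\operatorname{sh}(\cV)\le(n+1)^D$ be the number of shattered subsets. For a point $z$, let $\cV^+$ and $\cV^-$ be the subclasses with $v(z)\ge4$ and with $v(z)\le3$. A set shattered by either one omits $z$, and a set shattered by both remains shattered by $\cV$ when $z$ is added. Hence $\operatorname{sh}(\cV^+)+\operatorname{sh}(\cV^-)\le\operatorname{sh}(\cV)$.

Given $v$, run through the points in a fixed order. At each point guess the sign whose subclass of the current class has the larger value of $\operatorname{sh}$, breaking ties by a fixed rule. If $v$ lies in the opposite subclass, record the point, reverse the guess, and replace the current class by that subclass. Each record at least halves $\operatorname{sh}$, so there are at most $D\log_2(n+1)$ records. They determine the set $T$ of points whose final guess is $+$.
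\end{proof}

\subsection{A sampling inequality without logarithms}

\begin{proposition}\label{prop:core}
Let $1<p<2$ and $A,B\ge1$, and let $j_0\ge1$ be an integer. For each $j\ge j_0$, let $K^j$ be $(p,1)$-admissible and let $H^j$ be $(2,2^{Bj})$-admissible. There is a finite family $\cT$ of measurable subsets of $\Omega$ with
\begin{equation}\label{eq:family}
|T|\ge1\quad(T\in\cT),\qquad\sum_{T\in\cT}e^{-|T|}\le|\Omega|,
\end{equation}
that has the following property. Let $X\subset\Omega$ be a finite set with $\#(X\cap T)\ge\Lambda|T|$ for all $T\in\cT$. Suppose that, for every $j\ge j_0$,
\begin{equation}\label{eq:reps}
u=K^jG_j+H^jg_j\ \text{ on }\Omega,\qquad\|G_j\|_p\le2^{Aj}a,\qquad\|g_j\|_2\le2^{-j}E .
\end{equation}
Then
$$
\int_\Omega u^2\le\frac C\Lambda\sum_{x\in X}u(x)^2+C2^{-j_0}\bigl(E^2+2^{2(A+2)j_0}a^2\bigr),
$$
where $C$ depends only on $d,p,b,A,B$.
\end{proposition}

\begin{proof}
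\emph{Step 1: the family.} Take $q$ from Lemma \ref{lem:shatter} and an integer $L\ge(2A+2)/(2-q)$. Put $\Theta_j=2^{(A+L)j}$. Choose an integer $R_j\le2^{Cj}$ for which Lemma \ref{lem:loc} applies to both $K^j$ and $H^j$ with $\eps=1/(2\Theta_j)$. Tile $\R^d$ by lattice cubes $Q$ of side $R_j$.

For an integer $D\ge1$, let $\cV_{j,D}$ consist of the functions $K^jG+H^jg$ with
$$
\|G\|_p\le\min(\Theta_j,D^{1/q}),\qquad\|g\|_2\le\min(\Theta_j,D^{1/2}).
$$
Divide each unit cube into at most $2^{Cj}$ equal subcubes, on which all these functions oscillate by at most $1$. Apply Lemmas \ref{lem:shatter} and \ref{lem:dis} to the centers of the subcubes in $Q\cap\Omega$, of which there are at most $2^{Cj}$. We obtain a family $\cT_{j,Q,D}$ of at most $e^{C_1Dj^2}$ unions of these subcubes, such that every $v\in\cV_{j,D}$ satisfies
\begin{equation}\label{eq:sandwich}
\{v\ge5\}\cap Q\subset T\subset\{v\ge2\}\cap Q\qquad\text{for some }T\in\cT_{j,Q,D}.
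\end{equation}
Let $\cT$ consist of the members of the families $\cT_{j,Q,D}$ with $|T|\ge(C_1+1)Dj^2$. It is finite because $|T|\le|\Omega|$. For each $j$, at most $|\Omega|$ cubes $Q$ meet $\Omega$. Since $\sum_{j,D\ge1}e^{-Dj^2}<1$, we have \eqref{eq:family}.

\emph{Step 2: one level set.} By homogeneity we may assume that $E\le1$ and $a\le2^{-(A+2)j_0}$. Then \eqref{eq:reps} with $j=j_0$ gives $|u|\le1$. For $\tau=2^{-n}$, $n\ge0$, we use the representation with
$$
j=j_0+\lfloor n/L\rfloor,\qquad\text{so that}\qquad2^{-Lj}\le\tau\le2^{-L(j-j_0)} .
$$
Both $\|G_j/\tau\|_p$ and $\|g_j/\tau\|_2$ are at most $\Theta_j$. Lemma \ref{lem:loc} gives functions $v_Q=K^jG_Q+H^jg_Q$ with $|u/\tau-v_Q|\le1$ on $Q\cap\Omega$. Because $q\ge p$, the numbers $D_Q=\|G_Q\|_p^q+\|g_Q\|_2^2$ satisfy
$$
\sum_QD_Q\le C(2^{Aj}a/\tau)^q+C2^{-2j}\tau^{-2}\le C2^{-2j}\tau^{-2}.
$$
For the last inequality put $l=j-j_0$ and note that
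$$
(2^{Aj}a)^q\tau^{2-q}\le2^{2Al-2j_0}\,2^{-(2A+2)l}=2^{-2j}.
$$

Suppose that $\{u\ge6\tau\}$ meets $Q$. Then $v_Q\ge5$ somewhere, so $D_Q\ge1$. Apply \eqref{eq:sandwich} to $v_Q$ with $D=\lceil D_Q\rceil\le2D_Q$. We get a set $T$ with
$$
\{u\ge6\tau\}\cap Q\subset T\subset\{u\ge\tau\}\cap Q .
$$
If $T\in\cT$, then $|T|\le\Lambda^{-1}\#\{x\in X\cap Q:u(x)\ge\tau\}$. Otherwise $|T|\le Cj^2D_Q$. Summing over $Q$, and treating $-u$ in the same way, we obtain
$$
\tau^2\,|\{|u|\ge6\tau\}|\le\Lambda^{-1}\tau^2\,\#\{x\in X:|u(x)|\ge\tau\}+Cj^22^{-2j}.
$$

\emph{Step 3: summation.} Sum over $\tau$. The left side dominates $c\int_\Omega u^2$, and the first term on the right sums to at most $C\Lambda^{-1}\sum_Xu^2$. Each $j\ge j_0$ occurs for $L$ values of $\tau$, so the last term sums to at most $C2^{-j_0}$.
\end{proof}

\begin{lemma}[Choosing the sensors]\label{lem:sensors}
Let $\cT$ satisfy \eqref{eq:family}.
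\begin{enumerate}
\item[(a)] There is a set $X\subset\Omega$ with $\#X\le18|\Omega|$ and $\#(X\cap T)\ge|T|$ for all $T\in\cT$.
\item[(b)] Let $\Lambda\ge1$. Suppose that $X$ consists of independent points and that $\mathbb E\#(X\cap T)\ge16\Lambda|T|$ for all $T\in\cT$. With probability at least $1-e^{-\Lambda}|\Omega|$, we have $\#(X\cap T)\ge\Lambda|T|$ for all $T\in\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chernoff's inequality a given $T$ fails with probability at most $e^{-2\Lambda|T|}\le e^{-\Lambda}e^{-|T|}$. This proves (b). For (a), take $16|\Omega|$ uniform points and add $\lceil|T|\rceil$ new points to each $T$ that fails. The expected number of added points is at most $\sum2|T|e^{-2|T|}\le2|\Omega|$.
\end{proof}

\subsection{Decomposition of the wave kernel}

Let $Q_0=[0,1]^d$ lie inside a chart. Put
$$
J(x,\theta)=\cJ_t(x,\theta)^2\cJ_t(x,-\theta)^2,\qquad\sigma(x,\kappa)=|\{\theta\in S_xM:J(x,\theta)\le2\kappa\}| .
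$$
Use the metric to regard $J$ as a function on $T^*M\setminus0$, homogeneous of degree zero. Write $u=U_tF$ and $u_\lambda=\beta_\lambda(P)u$.

The next proposition separates the rays that arrive near a caustic from the others. The contribution of these rays is controlled by $\|u\|_2$, not by the data. This is what will allow us to absorb it.

\begin{proposition}\label{prop:kernel}
There is $C_0=C_0(d)$ with the following property. For dyadic $\lambda\ge1$ and $0<\kappa\le1$, there are kernels $K,H$, independent of $F$, such that $u_\lambda=KG+Hg$ on $Q_0$, where
\begin{equation}\label{eq:G}
\|G\|_p\le C\kappa^{-C_0}\lambda^{d/2+\delta-s}\|F\|,\qquad\|g\|_2\le C\|u\|_2 .
\end{equation}
For $x,x'\in Q_0$ and $r=\lambda|x-x'|$, they satisfy
\begin{gather}
\|K_x\|_{p'}\le1,\qquad\|K_x-K_{x'}\|_{p'}\le r,\qquad\|K_x\wedge K_{x'}\|_{p'}\le r^{-1/p'},\label{eq:K}\\
\begin{gathered}
\|H_x\|_2\le C\lambda^{d/2}\sigma(x,\kappa)^{1/2},\\
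\|H_x-H_{x'}\|_2\le C\lambda^{d/2}r,\qquad\|H_x\wedge H_{x'}\|_2\le C\lambda^{d/2}(\kappa r)^{-1}.
\end{gathered}\label{eq:H}
\end{gather}
Moreover $H=0$ if $\kappa<\lambda^{-1/2}$ or if $2\kappa<\min J$.
\end{proposition}

\begin{proof}
In this proof all exponents of $\kappa$ depend only on $d$. Call a kernel $\mathcal K(x,y)$ a \emph{remainder} if $|\mathcal K|+\lambda^{-1}|\nabla_x\mathcal K|\le C\kappa^{-C}$. Since $\lambda^{d/2+\delta}\ge\lambda$, a remainder satisfies \eqref{eq:K} after division by $C\kappa^{-C}\lambda^{d/2+\delta}$.

For $\lambda=1$ we have $\|u_1\|_p\le C\|F\|$, and $u_1$ is reproduced by a fixed smooth kernel, which is a remainder. For $\lambda\ge2$, choose $\tilde\beta$ with $\tilde\beta(\cdot/\lambda)=1$ on the positive part of the support of $\beta_\lambda$. Then
$$
u_\lambda=\sum_\pm e^{\pm itP}\tilde\beta(P/\lambda)f_\pm,\qquad f_\pm=\tfrac12\beta_\lambda(P)(f_0\mp iP^{-1}f_1),
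$$
and $\|f_\pm\|_p\le C\lambda^{-s}\|F\|$ by (F1). If $\kappa<\lambda^{-1/2}$, the kernels of these operators are themselves remainders, by (F3), and we take $H=0$. So assume that $\kappa\ge\lambda^{-1/2}$.

\emph{Step 1: the rays near caustics.} Let $\chi$ be a cutoff in the chart equal to $1$ near $Q_0$. Let $\vartheta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\beta^*\in C_c^\infty((0,\infty))$ equal $1$ on a sufficiently large fixed interval. Define
$$
\psi(x,\xi)=\chi(x)\beta^*(|\xi|/\lambda)\vartheta(J(x,\xi)/\kappa).
$$
Let $H$ be the kernel of $\psi(x,D)$ and put $g=\chi u_\lambda$. By Plancherel's theorem, $\|H_x\|_2$ satisfies the first bound in \eqref{eq:H}, and
$$
\|\nabla_xH_x\|_2\le C\lambda^{d/2+1},\qquad\bigl\||x-\cdot|\,H_x\bigr\|_2\le C\|\nabla_\xi\psi(x,\cdot)\|_2\le C\lambda^{d/2}(\kappa\lambda)^{-1}.
$$
Every point is at distance at least $|x-x'|/2$ from $x$ or from $x'$, so \eqref{eq:H} follows.

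\emph{Step 2: the other rays.} It remains to treat $(1-\psi(x,D))\chi e^{\pm itP}\tilde\beta(P/\lambda)$ for $x\in Q_0$. Apply (F3) and the composition formula for a pseudodifferential operator and a Fourier integral operator. We need a number of terms depending only on $d$, and the error is controlled by finitely many seminorms of $\psi$, each of size $O(\kappa^{-C})$. The error is thus a remainder. Each term of the expansion vanishes where $J(x,\nabla_xS)<\kappa$.

After a linear change of the coordinates $y$, write $\eta=\lambda\varrho(\zeta,1)$ with $\varrho\asymp1$ and $\zeta\in\R^{d-1}$ bounded. Put $y=(y',y_d)$ and $\phi(x,\zeta)=S(x,(\zeta,1))$. We are left with kernels
\begin{equation}\label{eq:osc}
\mathcal K(x,y)=\lambda^d\iint e^{i\lambda\varrho(\phi(x,\zeta)-y'\cdot\zeta-y_d)}\,\mathfrak a(x,y,\varrho,\zeta)\,d\zeta\,d\varrho,
\end{equation}
whose amplitudes have derivatives of size $O(\kappa^{-C})$.

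For fixed $x$, the map $\zeta\mapsto\nabla_\eta S=(\nabla_\zeta\phi,\ \phi-\zeta\cdot\nabla_\zeta\phi)$ is the map $\theta\mapsto\exp_x(\pm t\theta)$ in other coordinates. Its $(d-1)$-dimensional Jacobian is comparable to $|\det\partial_\zeta^2\phi|$, and also to $|\cJ_t(x,\pm\theta)|$. Therefore $|\det\partial_\zeta^2\phi|\ge c\kappa$ on the support of $\mathfrak a$.

Use a partition of unity to cut the amplitude into $O(\kappa^{-C})$ pieces. Each is supported within distance $\eps=c\kappa^C$ of a point $(x_0,\zeta_0)$ at which this lower bound holds. Fix one piece and put $y_0'=\nabla_\zeta\phi(x_0,\zeta_0)$.

For $(x,y')$ within $c\kappa^2$ of $(x_0,y_0')$, the quantitative inverse function theorem gives a unique solution $\zeta_*(x,y')$ of $\nabla_\zeta\phi=y'$ within $c\kappa$ of $\zeta_0$. In that ball $|\nabla_\zeta\phi-y'|\ge c\kappa|\zeta-\zeta_*|$. The critical value
$$
\varphi(x,y')=\phi(x,\zeta_*)-y'\cdot\zeta_*
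$$
satisfies $\nabla_{y'}\varphi=-\zeta_*$. Its derivatives up to order three are $O(\kappa^{-C})$, with an exponent independent of $\eps$.

\emph{Step 3: size.} For a large constant $C_2$, put
$$
w_x(y)=\langle\lambda(y_d-\varphi(x,y'))\rangle^{-2}\quad\text{if }|x-x_0|\le\eps\text{ and }|y'-y_0'|\le C_2\eps,
$$
and $w_x(y)=0$ otherwise. We claim that
\begin{equation}\label{eq:size}
|\mathcal K|+\lambda^{-1}|\nabla_x\mathcal K|\le C\kappa^{-C}\bigl(\lambda^{(d+1)/2}w_x(y)+1\bigr).
\end{equation}
It suffices to treat $\mathcal K$, since $\lambda^{-1}\nabla_x\mathcal K$ has the same form. If $|y'-y_0'|>C_2\eps$, then $|\nabla_\zeta\phi-y'|\ge\eps$ on the support of the amplitude, and integration by parts in $\zeta$ proves the claim.

Otherwise put $\Phi=\phi-y'\cdot\zeta-\varphi=O(|\zeta-\zeta_*|^2)$ and $I(\varrho)=\int e^{i\lambda\varrho\Phi}\mathfrak a\,d\zeta$. Decompose the integral smoothly into the ball $|\zeta-\zeta_*|\lesssim\lambda^{-1/2}$ and the shells $|\zeta-\zeta_*|\asymp2^n\lambda^{-1/2}$. On the $n$th shell a derivative in $\varrho$ costs $C\kappa^{-C}4^n$, and an integration by parts in $\zeta$ gains $C\kappa^{-C}4^{-n}$. Integrating by parts $d+2$ times gives
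$$
|I|+|I'|+|I''|\le C\kappa^{-C}\lambda^{-(d-1)/2}.
$$
Since $\mathcal K=\lambda^d\int e^{i\lambda\varrho(\varphi-y_d)}I(\varrho)\,d\varrho$, two integrations by parts in $\varrho$ give \eqref{eq:size}.

\emph{Step 4: transversality.} Let $x,x'$ lie within $\eps$ of $x_0$, and put $\omega(y')=\varphi(x,y')-\varphi(x',y')$. The geodesic flow recovers $x$ from the covector $(\zeta_*,1)$ at the point $(y',\varphi(x,y'))$. The flow is Lipschitz, so
$$
|\omega|+|\nabla\omega|\ge c|x-x'|.
$$
We also have $|\nabla\omega|+|\nabla^2\omega|\le C\kappa^{-C}|x-x'|$. Choose $\eps=c\kappa^C$ small enough. Then either $\omega$ or one of its first partial derivatives has modulus at least $c|x-x'|$ on the whole ball $|y'-y_0'|\le C_2\eps$. In either case, since $p'>2$ and $w_x\le1$,
$$
\int(w_x\wedge w_{x'})^{p'}dy\le\int w_xw_{x'}\,dy\le\frac C\lambda\int\langle\lambda\omega(y')\rangle^{-2}dy'\le\frac C{\lambda r}.
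$$

Finally, $\|w_x\|_{p'}\le C\lambda^{-1/p'}$ and $(d+1)/2-1/p'=d/2+\delta$. Hence each piece satisfies \eqref{eq:K} after division by $C\kappa^{-C}\lambda^{d/2+\delta}$. Combining the $O(\kappa^{-C})$ pieces and the remainders with equal weights, as in \eqref{eq:sum}, gives $K$ and \eqref{eq:G}.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Put
$$
\Gamma=16(d+3)/\gamma,\qquad s_0=d+C_0\Gamma,\qquad\varsigma=s-d/2-\delta .
$$
Then $\varsigma>C_0\Gamma$. Cover $M$ by finitely many coordinate cubes $Q_0$, and let $N\ge4$ be dyadic.

\emph{Step 1: the sensor density.} Define
$$
W(x)=\int_{S_xM}(J(x,\theta)+N^{-1})^{-\gamma/4}d\theta .
$$
Then $W\le N$, and $\int_MW\le C$ by the non-focusing hypothesis and Cauchy--Schwarz. Since $J$ is Lipschitz, $W$ varies by a bounded factor on cubes of side $1/N$.

Partition $Q_0$ into such cubes. Let $\Omega_k$ be the union of those for which $k\ge0$ is the least integer with $\sup W\le2^{(d+1)k}$. Then $|\Omega_k|\le C2^{-(d+1)k}$, and $\Omega_k$ is empty unless $2^k\le N$. On $\Omega_k$ we work at the resolution $N_k=2^kN\le N^2$. The dilate $\Omega=N_k\Omega_k$ is a union of unit cubes, and
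\begin{equation}\label{eq:vol}
|\Omega|\le C2^{-k}N^d .
\end{equation}
For $x\in\Omega_k$ and $1/N_k\le\kappa\le1$, Chebyshev's inequality gives
\begin{equation}\label{eq:sub}
\sigma(x,\kappa)\le W(x)(2\kappa+N^{-1})^{\gamma/4}\le3\cdot2^{(d+1)k}\kappa^{\gamma/8}.
\end{equation}

\emph{Step 2: the representations.} Fix $k$ and $j\ge1$, and put $\lambda_0=2^{-j}N_k$. Write
$$
u=\beta_1(P/\lambda_0)u+\sum_{\lambda>\lambda_0}u_\lambda ,
$$
omitting the first term if $\lambda_0<1$. For $\lambda=2^l\lambda_0$, $l\ge1$, apply Proposition \ref{prop:kernel} with
$$
\kappa=2^{-\Gamma(l+j+k)}.
$$
Admissibility will refer to the dilated variable $N_kx\in\Omega$. The exponent $b>0$ will be small, depending only on $d,p,\gamma,s$.

Consider first the kernels $H$. If $H\ne0$, then $\kappa^2\ge1/\lambda$. Also $\kappa\le2^{-l}\le N_k/\lambda$, so $\kappa\ge1/N_k$. Hence \eqref{eq:H} and \eqref{eq:sub} give
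$$
\|H_x\|_2\le C2^{-j-3l}N_k^{d/2}\qquad(x\in\Omega_k).
$$
Divide $H$ by the right side. In the dilated variable, the other two bounds in \eqref{eq:H} become $C2^{C(l+j+k)}|x-x'|^{\pm1}$. The quantities being estimated are also at most $2$. For small $b$, the normalized kernel is therefore $(2,C2^{l+j+k})$-admissible.

By (F1), the kernel of $\beta_1(P/\lambda_0)$ satisfies the same estimates with $l=0$, because $\lambda_0^{d/2}\le2^{-j}N_k^{d/2}$. Combine all these kernels by \eqref{eq:sum}, with weights $2^{-2l-1}$. We obtain a $(2,C2^{j+k})$-admissible kernel $H^j$ and a function $g_j$ with
$$
\|g_j\|_2\le2^{-j}E,\qquad E=CN_k^{d/2}\|u\|_2 .
$$

Now consider the kernels $K$. By \eqref{eq:K}, the $l$th one is $(p,2\cdot2^{b(l+j)})$-admissible. Combine them with weights $c2^{-2bl-bj}$. We obtain a $(p,1)$-admissible kernel $K^j$, and by \eqref{eq:G},
$$
\|G_j\|_p\le C\sum_{l\ge1}2^{2bl+bj}\,2^{C_0\Gamma(l+j+k)}\,(2^{l-j}N_k)^{-\varsigma}\|F\|\le2^{Aj}a .
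$$
Here we have taken $2b<\varsigma-C_0\Gamma$, and
$$
A=\varsigma+C_0\Gamma+1,\qquad a=C2^{C_0\Gamma k}N_k^{-\varsigma}\|F\| .
$$
These estimates also show that $\sum u_\lambda$ converges uniformly. Thus $u$ is continuous, and \eqref{eq:reps} holds at every point.

\emph{Step 3: absorption.} Apply Proposition \ref{prop:core} on $\Omega$ with
$$
j_0=j_*+\lceil k/(2A+4)\rceil,
$$
where the integer $j_*\ge1$ is still to be chosen. For $j\ge j_0$ we have $C2^{j+k}\le2^{Bj}$, with $B$ independent of $k$ and $j_*$. The constant in the proposition is therefore independent of $k$ and $j_*$.

Suppose that the dilate of $X\cap\Omega_k$ has at least $\Lambda|T|$ points in every $T\in\cT$. Undoing the dilation, we get
$$
\int_{\Omega_k}u^2\le\frac C{\Lambda N^d}\sum_{x\in X\cap\Omega_k}u(x)^2+C2^{-j_0}\|u\|_2^2+C(j_*)\,2^{k+2C_0\Gamma k}N_k^{-2(s-\delta)}\|F\|^2 .
$$
Since $s-\delta-C_0\Gamma>1$, the last term is at most $C(j_*)2^{-k}N^{-2(s-\delta)}\|F\|^2$. Sum over $k$ and over the coordinate cubes. The middle terms add up to at most $C2^{-j_*}\|u\|_2^2$, which we absorb on the left by fixing $j_*$ large. The result is
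\begin{equation}\label{eq:final}
\|u\|_2^2\le\frac C{\Lambda N^d}\sum_{x\in X}u(x)^2+CN^{-2(s-\delta)}\|F\|^2 .
\end{equation}

The families $\cT$ do not depend on $F$. By Lemma \ref{lem:sensors}(a) and \eqref{eq:vol}, some set $X$ with at most $CN^d$ points satisfies all the conditions with $\Lambda=1$. Take the largest $N$ with $CN^d\le m$, and add arbitrary points until $\#X=m$. This proves \eqref{eq:stable} for large $m$. For bounded $m$ it follows from $\|u\|_2\le C\|F\|$.

If $\cJ_t$ has no zeros, take the single region $\Omega_0=Q_0$ and a fixed $\kappa<\frac12\min J$ at all frequencies. All the kernels $H$ of Proposition \ref{prop:kernel} then vanish. The argument applies with $\Gamma=0$ and requires only $\varsigma>0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:random}]
Now $W$ is bounded, so only boundedly many $k$ occur. Take $\Lambda=3\log m$, and let $N$ be the largest power of two with $N^d\le c_1m/\log m$. If $c_1$ is small, the hypothesis of Lemma \ref{lem:sensors}(b) holds in every dilated region. Hence \eqref{eq:final} holds for all $F$ with probability at least $1-CN^dm^{-3}$. Since $\Lambda N^d\asymp m$, this is the required inequality.
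\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:time}]
Put $V_\lambda=(1+\lambda t)^{d-1}$. Let $\mathcal K$ be the convolution kernel of $e^{\pm itP}\tilde\beta(P/\lambda)$ on $\R^d$. Polar coordinates and the asymptotics of the Fourier transform of the sphere give the standard bound
\begin{equation}\label{eq:flat}
|\mathcal K(y)|+\lambda^{-1}|\nabla\mathcal K(y)|\le C_n\lambda^dV_\lambda^{-1/2}\langle\lambda(|y|-t)\rangle^{-n}
\end{equation}
for all $n$, uniformly in $t$. Let $w(y)=\langle\lambda(|y|-t)\rangle^{-2d}$, so that $\int w\le C\lambda^{-d}V_\lambda$. We claim that
\begin{equation}\label{eq:flatoverlap}
\int w(y)\wedge w(y-z)\,dy\le C\lambda^{-d}V_\lambda\,(\lambda|z|)^{-1/5}.
\end{equation}

Put $L=(\lambda|z|)^{1/5}$; we may assume $L\ge10$. The integral of $w$ outside the annulus $||y|-t|\le L/\lambda$ is at most $C\lambda^{-d}V_\lambda/L$. This annulus meets its translate by $z$ only if $t\ge|z|/4$, and in that case its volume is at most $CL\lambda^{-d}V_\lambda$. On each sphere $|y|=\mathrm{const}$, the intersection confines the cosine of the angle between $y$ and $z$ to an interval of length $CL^{-4}$. It therefore occupies a fraction at most $CL^{-2}$ of the sphere. This proves \eqref{eq:flatoverlap}.

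Regard $f_\pm$ as periodic functions on $Y=\R^d$. For $x\in[0,1]^d$, use the kernel $\mathcal K(x-y)\langle y\rangle^{d+1}$ and the source $\langle y\rangle^{-d-1}f_\pm(y)$. As $t\le1$, the factor $\langle y\rangle^{d+1}$ is absorbed by \eqref{eq:flat}. We obtain Proposition \ref{prop:kernel} uniformly in $t$, with $H=0$, with $1/(5p')$ in place of the exponent $1/p'$ in \eqref{eq:K}, and with
$$
\|G\|_p\le C\lambda^{d/p-s}V_\lambda^{-\delta}\|F\| .
$$
For $\lambda>2^{-j}N$ we have $V_\lambda\ge2^{-j(d-1)}V_N$. Steps 2 and 3 of the proof of Theorem \ref{thm:main} now apply with $k=0$, $\Gamma=0$, $2b<s-d/p$, $A=s+d$ and $a=CN^{d/p-s}V_N^{-\delta}\|F\|$. The error term is $CN^{-d/2}a=CN^{d\delta-s}V_N^{-\delta}\|F\|$, where $N\asymp m^{1/d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Choose $\alpha<1$ close to $1$ and put $1/p=(1+\alpha)/2$, so that $\delta=\alpha/2$. Theorem \ref{thm:main} then applies with smoothness $\alpha s$. The real and imaginary parts of $e^{itP}f$ are snapshots whose data have norm at most $C\|f\|_{B^{\alpha s}_p}$. By H\"older's inequality, $\|f\|_{B^{\alpha s}_p}\le C\|f\|_{B^s_1}^\alpha\|f\|_2^{1-\alpha}$. Since $e^{itP}$ is unitary, \eqref{eq:stable} gives
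$$
\|f\|_2\le C\|e^{itP}f\|_{L^2(X)}+C\bigl(m^{-(s-1/2)/d}\|f\|_{B^s_1}\bigr)^\alpha\|f\|_2^{1-\alpha}.
$$
Young's inequality finishes the proof.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Let $h$ be a smooth bump of height $1$ adapted to a ball of radius $\rho\le c$. Then $\|h\|_2\asymp\rho^{d/2}$. Applying (F1) to $h$ and to $\Delta^nh$ gives
\begin{equation}\label{eq:bump}
\|\beta_\lambda(P)h\|_p\le C_n\rho^{d/p}\min(1,(\lambda\rho)^{-2n}).
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:main}, \ref{thm:time} and \ref{thm:random}]
Suppose that the ball contains no point of $X$. The data
$$
F=(\cos(tP)h,\ P\sin(tP)h)
$$
satisfy $U_tF=h$. Thus $F$ and $-F$ produce the same observations, and $e(X,t)\ge\|h\|_2/\|F\|$. By (F1), (F2) and \eqref{eq:bump}, $\|F\|\le C\rho^{d/p-s-(d-1)\delta}$. Hence
$$
e(X,t)\ge c\rho^{s-\delta}.
$$

Every set of $m$ points misses a ball of radius $cm^{-1/d}$, which proves the lower bound in Theorem \ref{thm:main}. By the coupon collector estimate, $m$ random points miss a ball of radius $c(\log m/m)^{1/d}$ with probability tending to $1$. This proves the lower bound in Theorem \ref{thm:random}.

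On the torus, \eqref{eq:flat} shows that $e^{\pm itP}\tilde\beta(P/\lambda)$ has norm at most $CV_\lambda^{1/2}$ on $L^1$. By interpolation with $L^2$, its norm on $L^p$ is at most $CV_\lambda^\delta$. Using this in place of (F2), we find that
$$
e(X,t)\ge c\rho^{s-d\delta}(1+t/\rho)^{-(d-1)\delta}
$$
uniformly in $0\le t\le1$. Taking $\rho=cm^{-1/d}$ completes the proof of Theorem \ref{thm:time}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Take $2m$ bumps $h_i$ with disjoint supports of radius $cm^{-1/d}$. Normalize them so that $(h_i,0)$ and $(0,Ph_i)$ have norm at most $1$. By \eqref{eq:bump} we can do this with $\|h_i\|_2\ge cm^{-(s-d\delta)/d}$. The functions
$$
e^{itP}h_i=U_t(h_i,0)+\sqrt{-1}\,U_t(0,Ph_i)
$$
are orthogonal. The range of a linear method has dimension at most $m$. By Bessel's inequality, one of these functions is at distance at least $\|h_i\|_2/\sqrt2$ from the complexification of that range. The method therefore has error at least $\|h_i\|_2/2$ on its real part or on its imaginary part.
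\end{proof}

\end{document}
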